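\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\ba}{\mathbf{a}}
\newcommand{\bbeta}{\boldsymbol{\beta}}
\newcommand{\balpha}{\boldsymbol{\alpha}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\Cost}{\mathsf{C}}
\DeclareMathOperator{\Act}{Act}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\KL}{KL}

\title{\bf Reducing Distributed Mixtures of Experts Is All or Nothing}
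\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how much communication is needed to merge local
mixture-of-experts (MoE) models in one round when the machines have different
covariate distributions. Suppose that $M$ machines observe the same $K$ linear
experts in dimension $d$, with $M$ and $K$ fixed, and that the server must reach a
polynomially small transportation divergence to the true model. Keeping all $MK$
local experts costs $O(d\log d)$ bits. We prove that returning $J$ experts costs
$d^{K+1}$ bits, up to logarithmic factors, for every $J$ from $K$ to $MK-1$.
Removing one expert is thus as expensive as the complete reduction. Interaction
helps little: with any number of rounds, order $d^K/\log d$ bits are still
necessary. Both lower bounds hold when all machines share one softmax gate. The
upper bound is attained by a weighted supporting sample designed on each machine.
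It needs no local identifiability, allows different gates and different numbers of
experts across machines, and lets the server choose the number of experts.
\end{abstract}

\noindent{\bf Keywords:} Mixture-of-Experts; Mixture Reduction; Communication
Complexity; Heterogeneous Data; Optimal Transport; One-Shot Federated Learning

\section{Introduction}

When data are held by several sites, the cheapest way to learn from all of them is
to fit a model at each site and combine the fits once. For mixture-of-experts (MoE)
models \citep{Jacobs1991}, the obvious combination is too large. If $M$ machines
fit $K$ experts each, their weighted average has $L=MK$ experts, although $K$
would describe all the data. The server therefore has to \emph{reduce} it.

\citet{CP} formulate this reduction as the minimization of an expected
transportation divergence. Each machine sends $O(Kd)$ numbers, and the divergence
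is evaluated on a supporting sample of covariates. They prove consistency when
every machine can by itself estimate the whole model consistently. Their theorem
does not cover local models of different sizes, and they leave open the choice of
$K$ at the server. Yet collaboration is most useful when the sites differ and none
of them identifies the model. This raises a basic question. Can the local models
still be reduced with messages of about the size of a model, and if not, what must
be sent?

We answer this question up to logarithmic factors. One might expect a gradual
trade-off, in which each expert removed costs somewhat more communication. There is
no such trade-off. In one round, the number of bits needed to return $J$ accurate
experts is
\[
\widetilde O(d)\quad\text{if } J\geqslant MK,
\qquad\qquad
\widetilde\Theta\big(d^{K+1}\big)\quad\text{if } K\leqslant J\leqslant MK-1,
\]
where tildes hide powers of $\log d$. The optimal message is a suitably chosen
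supporting sample of about $d^K$ points. No iterative method, however many rounds
it uses, can save much more than a factor $d$ over this single message.

\paragraph*{Related work.}
Transport-based reduction was introduced in distributed learning by
\citet{ZhangChen2022} for Gaussian mixtures. \citet{ZTC} prove that it attains the
pooled rate for regular mixtures when the data are split at random and the number
of machines is at most the local sample size. Federated methods for heterogeneous
mixtures include those of \citet{Marfoq2021} and \citet{Ibrahim2026}. These works
analyze particular algorithms. Lower bounds for all algorithms are known for
problems such as mean estimation and sparse regression
\citep{Zhang2013,Braverman2016}.

Two earlier results are closest to our lower bounds. Solving a distributed linear
system, which corresponds to $K=1$, needs order $d^2$ bits \citep{VWW2020}. In
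distributed classification, \citet{KLMY2019} use set disjointness to show that
proper learning can be much more expensive than improper learning. We also use
disjointness for the interactive bound. To our knowledge, neither the exponent
$K+1$ nor its persistence up to $MK-1$ experts was known.

Our upper bound combines known tools. The product of the residuals of all experts
comes from switched-system identification \citep{Vidal2003}, and its correction
for noise from \citet{Hojjatinia2019}. The projection of estimated moments is that
of \citet{WuYang2020}, and the supporting sample is a spectral sparsifier
\citep{BSS2012}.

\subsection{Mixture-of-experts (MoE) context}

On machine $m\in[M]$, the covariate $\bx$ has law $\mu_m$ on the unit ball of
$\R^d$, and the response has conditional density
\begin{equation}\label{eq:model}
f_m(y|\bx)=\sum_{k=1}^K\pi^{(m)}_k(\bx)\,\varphi(y-\bx^\top\bbeta_k),
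\qquad \|\bbeta_k\|\leqslant1,
\end{equation}
where $\varphi$ is the standard normal density. An intercept is a constant
coordinate of $\bx$. The experts $\bbeta_k$ are shared, while the laws $\mu_m$ and
the measurable gates $\pi^{(m)}$ are arbitrary. We speak of a \emph{softmax
instance} when $\pi_k^{(m)}(\bx)\propto\exp(\bx^\top\balpha_k)$ with the same
$\balpha_1,\ldots,\balpha_K$ on every machine. The machines then have the same
conditional law and differ only in their covariates. Our upper bounds hold for all
instances of \eqref{eq:model}. Our lower bounds use softmax instances only.

\subsection{Main contributions}

\begin{enumerate}[label=\roman*)]
\item We show that a one-shot protocol that returns fewer than $MK$ experts needs
order $d^{K+1}/\log d$ bits, whatever the sample size.

\item We show that order $d^K/\log d$ bits are needed with unlimited interaction.
This applies in particular to federated averaging and to federated EM.

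\item We give a one-shot protocol that matches the first bound up to a factor
$\log^2d$. A machine that uses $K_m$ experts sends $O(d^{K_m})$ weighted points.
The server returns at most $K$ experts without being told $K$, with a
finite-sample error bound that does not depend on $d$.
\end{enumerate}

\section{Aggregating heterogeneous mixtures of experts}

\subsection{Problem setting}

Machine $m$ holds $N_m$ independent observations from its own law, and the
machines are independent. Put $N=\sum_mN_m$ and $\lambda_m=N_m/N$. The server
returns a list of experts $\bb=(\bb_1,\ldots,\bb_J)$, with $\bb_j\in\R^d$.

\begin{definition}[Relaxed transportation divergence]\label{def:R}
The loss of $\bb$ is
\[
\cR(\bb)=\sum_{m=1}^M\lambda_m\int\sum_{k=1}^K\pi_k^{(m)}(\bx)\,
\min_{j\in[J]}\big(\bx^\top\bbeta_k-\bx^\top\bb_j\big)^2\,\mu_m(d\bx).
\]
\end{definition}

Up to a factor $2$, this is the relaxed divergence of \citet{CP}, with
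Kullback--Leibler cost, from the true model to the output. It is the expected
transportation divergence obtained when the output is given the best possible
gates. A lower bound on $\cR$ therefore holds for the full divergence, whatever
gating network the server fits afterwards.

In a \emph{protocol}, the machines write bits on a board that everyone can read.
They may use public and private randomness and unlimited computation. The output
is a function of the board and of the public randomness. The \emph{cost} is the
largest total number of bits written. A protocol is \emph{one-shot} if each machine
writes once, without reading the board.

\subsection{Key challenges under heterogeneity}

If each machine identifies its experts, reduction amounts to matching labels.
Otherwise a machine may have many very different $K$-expert models that fit its
data equally well. It cannot tell which of them also fits the other machines.

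For an upper bound, the machine must describe all these models at once, and they
may form a continuum. For a lower bound, the difficulty is the freedom of the
server. With $MK-1$ experts it need not return the true model. It only has to
arrange for one expert to be useful on two machines, and that expert may be any
vector of $\R^d$. We have to exclude every such shortcut.

\section{The communication cost of reduction}

\subsection{An all-or-nothing law}

In this section $K\geqslant2$ and $M\geqslant2$ are fixed, the sizes $N_m$ are
equal, and
\[
L=MK,\qquad \varepsilon_d=d^{-L-8}.
\]
Constants $c,C>0$, and those implicit in $O(\cdot)$ and $\asymp$, do not depend on
$d$. A protocol \emph{reduces to $J$ experts} if it returns at most $J$ experts
and, on every instance of \eqref{eq:model}, achieves
$\cR(\bb)\leqslant\varepsilon_d$ with probability at least $3/4$. Let
$\Cost_\infty(J)$ be the least cost of such a protocol, and $\Cost_1(J)$ the least
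cost of a one-shot one.

\begin{theorem}[Cost of reduction]\label{thm:main}
Let $N_m=d^\kappa$ for a fixed integer $\kappa>2K(L+8)$. For all large $d$:
\begin{enumerate}[label=(\alph*)]
\item if $J\geqslant L$, then $\Cost_1(J)\leqslant C\,d\log d$;
\item if $K\leqslant J\leqslant L-1$, then
\[
c\,\frac{d^{K+1}}{\log d}\leqslant\Cost_1(J)\leqslant C\,d^{K+1}\log d;
\]
\item if $K\leqslant J\leqslant L-1$, then
$\Cost_\infty(J)\geqslant c\,d^{K}/\log d$.
\end{enumerate}
The two lower bounds hold for every sample size, with constants depending only on
$K$ and $M$. They hold even for protocols that are only required to succeed on
softmax instances whose logits are $O(\log N)$.
\end{theorem}

The proof is in Section~\ref{app:main}. The condition on $\kappa$ only ensures
that the data are sufficient to reach accuracy $\varepsilon_d$.

Two consequences concern methods that code each real number on $O(\log d)$ bits.
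A one-shot method that sends local fits and a supporting sample needs at least
order $d^K/\log^2d$ supporting points, however they are chosen. An iterative
method that exchanges $O(Kd)$ numbers per machine and round, such as FedAvg
\citep{McMahan2017}, needs at least order $d^{K-1}/\log^2d$ rounds.

\subsection{Construction of the hard instances}\label{sec:construction}

The mean response is a sum of $s$ signals, each measured by many redundant
sensors. A few sensors are faulty in each observation. The first $K-1$ experts
read one sensor per signal. The last expert is a backup with a dense coefficient
vector, used when all the others read a faulty sensor. Each machine will be
compatible with about $d^K$ such models, and each backup takes about $d$ bits to
describe.

\paragraph*{Sensors and keys.}
Put $s=KL^2$, and take a prime $q$ with $d/(8Ks)\leqslant q\leqslant d/(4Ks)$.
A \emph{sensor} is a triple
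$\sigma=(k,i,t)\in[K-1]\times[s]\times\mathbb F_q$. It lies in \emph{bank} $k$ and
measures \emph{signal} $i$. There are $p=(K-1)sq$ sensors. Set
\[
D=d-1-2p,\qquad
\rho=\Big\lfloor\frac{c_1D}{K\log d}\Big\rfloor,\qquad
r=\Big\lfloor\frac{\rho}{(Ls)^{K-1}}\Big\rfloor,
\]
where $c_1$ is the absolute constant of Lemma~\ref{lem:rip}. For large $d$ we have
$D\geqslant d/2$, $\rho\leqslant d$ and $1\leqslant r\leqslant q$.

A \emph{key} is a polynomial $h$ over $\mathbb F_q$, of degree at most $K-1$, whose
coefficient of degree $K-1$ lies in $\{0,\ldots,r-1\}$. The set $\cH$ of keys has
size
\[
n=rq^{K-1}\asymp d^K/\log d .
\]
Fix distinct points $e_{ki}\in\mathbb F_q$ for $(k,i)\in[K-1]\times[s]$. The
\emph{sensors of $h$} are the triples $(k,i,h(e_{ki}))$. A set $T$ of sensors
\emph{activates} $h$ if it contains a sensor of $h$ in each of the $K-1$ banks.
Let $\Act(T)$ be the set of keys activated by $T$. Then
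\begin{align}
&\text{two distinct keys have at most $K-1$ sensors in common},\label{eq:overlap}\\
&|\Act(T)|\leqslant r\,|T|^{K-1}\leqslant\rho\quad\text{whenever }|T|\leqslant Ls.
\label{eq:active}
\end{align}
The first property counts the roots of a difference of keys. The second holds
because a key is determined by its coefficient of degree $K-1$ and its values at
$K-1$ distinct points.

\paragraph*{Backup vectors.}
Each key has a vector $\bg_h\in\{\pm D^{-1/2}\}^D$. We call these vectors
\emph{admissible} if
\begin{equation}\label{eq:rip}
\tfrac12\|\gamma\|^2\leqslant\Big\|\sum_h\gamma_h\bg_h\Big\|^2
\leqslant\tfrac32\|\gamma\|^2
\quad\text{for all $\gamma$ with at most $\rho$ nonzero entries.}
\end{equation}
Since $n\leqslant d^K$, independent uniform signs are admissible with probability
$1-o(1)$ by Lemma~\ref{lem:rip}.

For a set $A$ of at most $\rho$ keys, let $G_A$ be the matrix with columns
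$(\bg_h)_{h\in A}$, and let $P_A^\perp$ be the orthogonal projection onto the
orthogonal complement of their span. Put
$\ba_A=G_A(G_A^\top G_A)^{-1}\mathbf 1$, with $\ba_\emptyset=0$. Then
\begin{equation}\label{eq:aA}
\bg_h^\top\ba_A=1\quad(h\in A),\qquad \|\ba_A\|^2\leqslant2|A|\leqslant2d .
\end{equation}

\paragraph*{Covariates.}
Machine $m$ is described by a family $F_m\subset\cH$. To draw a covariate, choose
a \emph{fault set} $T$ uniformly among the sets of at most $L$ sensors, and put
$A=\Act(T)\cap F_m$. Independently, draw $(\xi,\zeta,\omega)$ uniformly from
$[-1,1]^s\times[-1,1]^p\times[-1,1]^D$, and let $u=\xi_1+\cdots+\xi_s$. The
covariate $\bx\in\R^d$ consists of a constant coordinate $1$ and of three blocks:
\begin{equation}\label{eq:covariate}
x_\sigma=\xi_i+\mathbf 1\{\sigma\in T\}\zeta_\sigma,\qquad
x'_\sigma=\mathbf 1\{\sigma\in T\},\qquad
\bv=u\,\ba_A+P_A^\perp\omega ,
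\end{equation}
where $\sigma=(k,i,t)$ runs over the sensors.

We have $\|\bx\|\leqslant C\sqrt d$, and the experts below have norm at most
$\sqrt s$. Dividing covariates and experts by these bounds puts them in the unit
ball and multiplies all means by a factor $\chi\asymp d^{-1/2}$. We describe
experts, gates and outputs in the unscaled coordinates, so that squared errors are
multiplied by $\chi^2$ in $\cR$.

An \emph{ideal observation} of machine $m$ is such a covariate together with
$y\sim\mathcal N(\chi u,1)$. Its law depends only on $F_m$ and
$(\bg_h)_{h\in F_m}$.

\paragraph*{The common model.}
We say that the families are \emph{planted at $h^*$} if
$F_m\cap F_{m'}=\{h^*\}$ for all $m\neq m'$. In that case, with
$\Lambda=\log(12NK)$, define
\begin{equation}\label{eq:truth}
\begin{aligned}
\bx^\top\bbeta_k&=\sum_{i=1}^s x_{(k,i,h^*(e_{ki}))},&
\bx^\top\balpha_k&=-2\Lambda\sum_{i=1}^s x'_{(k,i,h^*(e_{ki}))}\qquad(k<K),\\
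\bx^\top\bbeta_K&=\bg_{h^*}^\top\bv,&
\bx^\top\balpha_K&=-\Lambda .
\end{aligned}
\end{equation}
This is a softmax instance with logits in $[-2L\Lambda,0]$.

\begin{proposition}\label{prop:ideal}
Let the backup vectors be admissible and the families be planted at $h^*$. At
every covariate of every machine, the gate in \eqref{eq:truth} gives mass at least
$1-1/(12N)$ to experts with $\bx^\top\bbeta_k=u$. Hence the law of the whole sample
is within total variation $1/12$ of that of an ideal sample.
\end{proposition}

The proof is in Section~\ref{app:ideal}. An ideal sample does not show which key
of $F_m$ is the true one.

\subsection{Rigidity of reduced models}

The next proposition is the core of the lower bounds. It shows that any accurate
model with fewer than $L$ experts discloses the whole backup vector of the true
key.

\begin{proposition}[Rigidity]\label{prop:rigid}
Let $d$ be large, the backup vectors admissible and the families planted at $h^*$.
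Let $\bb_1,\ldots,\bb_J$ be arbitrary experts with $J\leqslant L-1$, and let
$\bw_j\in\R^D$ be the coefficients of $\bb_j$ on the block $\bv$. If
$\cR(\bb)\leqslant\varepsilon_d$ on the instance \eqref{eq:truth}, then
\[
\sign(\bw_j)=\pm\sqrt D\,\bg_{h^*}\qquad\text{for some } j\in[J].
\]
\end{proposition}

The proof is in Section~\ref{app:rigid}. In one round, a machine must therefore
describe about $n/M$ backup vectors of $D$ bits each, since it does not know which
one will be needed. With interaction, the machines must still find the common
element of their families.

\section{An optimal one-shot algorithm}

We return to the general model \eqref{eq:model}, with $d\geqslant2$ and arbitrary
$M$, $K$ and $N_m$. Machine $m$ knows a number $K_m$ such that its gate uses at
most $K_m$ of the experts. Nobody needs to know $K$, or which experts a machine
uses.

\subsection{Construction of the supporting sample}

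Let $\mathcal Y=\{(\bx,u):\|\bx\|\leqslant1,\ |u|\leqslant1\}$, where $u$ stands
for the mean of the selected expert. For a tuple $\bb$ of $K_m$ experts in the unit
ball, put
\[
p_{\bb}(\bx,u)=\prod_{j=1}^{K_m}(u-\bx^\top\bb_j).
\]
This product vanishes exactly when the smallest residual does. Unlike the smallest
residual, it belongs to a linear space of dimension $D_m=\binom{d+1+K_m}{K_m}$,
the polynomials in $(\bx,u)$ of degree at most $K_m$.

For a measure $Q$ on $\mathcal Y$, write $Q(f)=\int f\,dQ$ and
$\tau(Q)=\big(Q(\bx^{\otimes i}u^j)\big)_{i+j=2K_m}$. We give this array the
Euclidean norm. Let $H_j$ be the monic Hermite polynomial of degree $j$, so that
$\E H_j(y)=u^j$ for $y\sim\mathcal N(u,1)$. Fix $\delta\in(0,1)$ and put
$t_m=C_0\sqrt{M/(\delta N_m)}$, where $C_0$ is a large constant depending only on
$K_m$. The algorithm is as follows.

\begin{enumerate}
\item Machine $m$ computes the sample means $\widehat\tau_m$ of
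$\big(\bx^{\otimes i}H_j(y)\big)_{i+j=2K_m}$. It finds a finitely supported
probability measure $Q_m$ on $\mathcal Y$ that minimizes
$\|\tau(Q_m)-\widehat\tau_m\|$.

\item It reweights at most $4D_m$ atoms of $Q_m$ to obtain a measure
$\widetilde Q_m$ with
\begin{equation}\label{eq:sparse}
Q_m(f^2)\leqslant\widetilde Q_m(f^2)\leqslant9\,Q_m(f^2)
\end{equation}
for all polynomials $f$ of degree at most $K_m$ (Lemma~\ref{lem:bss}).

\item It rounds coordinates toward zero to multiples of $1/(dN_m)$, and weights to
multiples of $1/(D_mN_m)$. It sends the resulting weighted supporting sample
$\overline Q_m$.

\item The server returns a smallest set of experts in the unit ball such that, for
each $m$, some $K_m$-tuple $\bb^{(m)}$ from this set satisfies
$\overline Q_m(p_{\bb^{(m)}}^2)\leqslant5t_m$. Repetitions are allowed in the
tuples. If there is no such set, it returns the single expert $0$.
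\end{enumerate}

\subsection{Accuracy and communication costs}

\begin{theorem}[One-shot reduction]\label{thm:upper}
On every instance of \eqref{eq:model}, with probability at least $1-\delta$, the
algorithm returns at most $K$ experts and
\begin{equation}\label{eq:rate}
\cR(\bb)\leqslant C\sum_{m=1}^M\lambda_m
\Big(\frac{M}{\delta N_m}\Big)^{1/(2K_m)} .
\end{equation}
Machine $m$ sends at most $Cd^{K_m+1}\log(dN_m)$ bits. If $\sum_mK_m$ experts may
be returned, the same guarantee on $\cR$ is achieved in one round with
$Cd\log(dN_m)$ bits from machine $m$. The constant $C$ depends only on
$\max_mK_m$.
\end{theorem}

The proof is in Section~\ref{app:upper}. Both the message size and the rate depend
on the local number of experts. A large global model is therefore no more
expensive, per machine, than the part of it that the machine uses.

\paragraph*{Scope of the results.}
The algorithm is optimal in communication. We make no claim on its running time,
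and it returns the experts without fitting a global softmax gate. The lower bounds
concern the worst case. In the hard instances no machine identifies the model, so
they do not contradict the consistency theorem of \citet{CP}. They show what it
costs to drop its assumption of local consistency.

The lower bounds also hold when the output experts have free variances and the cost
is the Kullback--Leibler divergence. Indeed, their proofs bound from below the
probability of an error of a given size, and
$\KL(\mathcal N(a,1)\Vert\mathcal N(b,v))\geqslant\frac12\log(1+(a-b)^2)$ for all
$v>0$.

\section{Conclusion and discussion}

With heterogeneous covariates, collecting the local experts is cheap and reducing
their number is not. In one round, every reduction of the $MK$ local experts costs
$\widetilde\Theta(d^{K+1})$ bits, and a designed supporting sample is an optimal
message. Two questions remain. With interaction, we locate the cost between
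$d^K$ and $d^{K+1}$ without deciding the exponent. We have also not optimized the
accuracy $\varepsilon_d$, and the cost at coarser accuracies is open.

\appendix
\section*{Appendix}

Section~\ref{app:lemmas} states three published results and an elementary lemma.
Sections~\ref{app:ideal} and~\ref{app:rigid} prove the two propositions.
Sections~\ref{app:upper} and~\ref{app:main} prove Theorems~\ref{thm:upper}
and~\ref{thm:main}.

\section{Proofs}

\subsection{Auxiliary lemmas}\label{app:lemmas}

\begin{lemma}[\citealp{BDDW2008}]\label{lem:rip}
There are absolute constants $c_1,c_2>0$ with the following property. Let $G$ be a
$D\times n$ matrix with independent uniform entries in $\{\pm D^{-1/2}\}$. With
probability at least $1-2e^{-c_2D}$,
$\frac12\|\gamma\|^2\leqslant\|G\gamma\|^2\leqslant\frac32\|\gamma\|^2$ for all
$\gamma$ with at most $c_1D/\log n$ nonzero entries.
\end{lemma}

\begin{lemma}[\citealp{BSS2012}]\label{lem:bss}
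Let $z_1,\ldots,z_\ell\in\R^{n}$ and $V=\sum_iz_iz_i^\top$. There are weights
$w_i\geqslant0$, at most $4n$ of them nonzero, such that
$V\preceq\sum_iw_iz_iz_i^\top\preceq9V$.
\end{lemma}

\begin{lemma}[\citealp{BJKS2004,Gronemeier2009}]\label{lem:disj}
Let $M\geqslant2$ players hold subsets of $[n]$. Suppose that the subsets are
either pairwise disjoint, or have one common element and are otherwise pairwise
disjoint. A randomized protocol with a shared board that distinguishes the two
cases with probability at least $2/3$ writes at least $c_Mn$ bits, where $c_M>0$
depends only on $M$.
\end{lemma}

\begin{lemma}\label{lem:smallball}
Let $U$ be uniform on a cube $[-1,1]^\ell$. Let $\phi_1,\ldots,\phi_J$ be affine
functions, with $J\leqslant L$, each having a linear coefficient of modulus at
least $\eta$. Then $\min_j|\phi_j(U)|>\eta/(2L)$ with probability at least $1/2$.
\end{lemma}

\begin{proof}
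Condition on all coordinates except one on which $\phi_j$ has a coefficient of
modulus at least $\eta$. This gives
$\mathbb P(|\phi_j(U)|\leqslant t)\leqslant t/\eta$. Take $t=\eta/(2L)$ and sum
over $j$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:ideal}}\label{app:ideal}

Fix a machine $m$ and a fault set $T$. For $k<K$, if $T$ contains no sensor of
$h^*$ in bank $k$, then expert $k$ has value $u$ and logit $0$. Otherwise its
logit is at most $-2\Lambda$.

If $T$ does not activate $h^*$, some expert has value $u$ and logit $0$, and every
expert with a different value has logit at most $-\Lambda$. If $T$ activates
$h^*$, then $h^*\in A$, because $h^*\in F_m$. By \eqref{eq:aA} and
\eqref{eq:covariate}, expert $K$ has value $u$. Its logit is $-\Lambda$, and all
other logits are at most $-2\Lambda$.

In both cases, the experts whose value differs from $u$ have total mass at most
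$Ke^{-\Lambda}=1/(12N)$. Coupling the $N$ observations one at a time gives the
bound in total variation. \qed

\subsection{Proof of Proposition~\ref{prop:rigid}}\label{app:rigid}

Suppose that $\sign(\bw_j)\neq\pm\sqrt D\,\bg_{h^*}$ for every $j$. We find a
machine and a fault set at which all $J$ experts are inaccurate. Put
$\eta=d^{-3}$. The proof has four steps.

\paragraph{Step 1: two kinds of experts.}
Let $b_{j,\sigma}$ be the coefficient of $\bb_j$ on $x_\sigma$. Fix a machine $m$
and a fault set $T$, and let $A=\Act(T)\cap F_m$. By \eqref{eq:covariate},
\begin{equation}\label{eq:error}
\bx^\top\bb_j-u=\text{const}
+\sum_{i=1}^s\Big(\sum_{k,t}b_{j,(k,i,t)}+\bw_j^\top\ba_A-1\Big)\xi_i
+\sum_{\sigma\in T}b_{j,\sigma}\zeta_\sigma
+(P_A^\perp\bw_j)^\top\omega ,
\end{equation}
where the constant does not depend on $(\xi,\zeta,\omega)$. Say that expert $j$
\emph{survives} $(m,T)$ if all coefficients of $(\xi,\zeta,\omega)$ in
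\eqref{eq:error} have modulus less than $\eta$.

Call $j$ a \emph{sensor expert} if, for every signal $i$, some sensor $\sigma$
measuring $i$ has $|b_{j,\sigma}|\geqslant\eta$. Choose one such sensor for each
$i$, and let $Z_j$ be the resulting set of $s$ sensors. A sensor expert does not
survive $(m,T)$ when $T\cap Z_j\neq\emptyset$. Let $Z$ be the union of the sets
$Z_j$. Then $|Z|\leqslant Ls$, so $|\Act(Z)|\leqslant\rho$ by \eqref{eq:active}.
From now on we consider only fault sets $T\subset Z$.

Call the other experts \emph{backup experts}. Suppose that a backup expert $j$
survives $(m,T)$. There is a signal $i$ all of whose sensors have
$|b_{j,\sigma}|<\eta$. The coefficient of this $\xi_i$ gives
$|\bw_j^\top\ba_A-1|\leqslant d\eta\leqslant1/2$. By \eqref{eq:aA},
$\|\bw_j\|\geqslant1/(3\sqrt d)$. The coefficients of $\omega$ give
$\|P_A^\perp\bw_j\|\leqslant\eta\sqrt d$. Hence there is a vector $\gamma$,
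supported on $\Act(T)\cap F_m$, with
\begin{equation}\label{eq:span}
\Big\|\frac{\bw_j}{\|\bw_j\|}-\sum_h\gamma_h\bg_h\Big\|
\leqslant3d\eta=\frac3{d^2}.
\end{equation}

\paragraph{Step 2: a backup expert is tied to a key other than $h^*$.}
Let $j$ be a backup expert that survives at least one pair $(m_0,T_0)$ with
$T_0\subset Z$. Fix such a pair and a corresponding $\gamma$ in \eqref{eq:span}.
We claim that $|\gamma_h|>9/d^2$ for some $h\neq h^*$. Otherwise \eqref{eq:rip}
and \eqref{eq:span} would give
\[
\Big\|\frac{\bw_j}{\|\bw_j\|}-\gamma_{h^*}\bg_{h^*}\Big\|
\leqslant\frac3{d^2}+\sqrt{\frac{3\rho}2}\;\frac9{d^2}=O(d^{-3/2}).
\]
Since $\|\bg_{h^*}\|=1$, this forces $|\gamma_{h^*}|\geqslant1/2$. Every coordinate
of $\gamma_{h^*}\bg_{h^*}$ then has modulus at least $1/(2\sqrt d)$, which exceeds
the error for large $d$. Thus $\sign(\bw_j)=\pm\sqrt D\,\bg_{h^*}$, contrary to
our assumption.

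Choose $h_j\neq h^*$ with $|\gamma_{h_j}|>9/d^2$, and call it the \emph{label} of
$j$. It lies in $F_{m_0}$, and in no other family since $h_j\neq h^*$.

Now suppose that $j$ survives any pair $(m,T)$ with $T\subset Z$, and let
$\gamma'$ be the corresponding vector in \eqref{eq:span}. Both $\gamma$ and
$\gamma'$ are supported on $\Act(Z)$, which has at most $\rho$ elements. By
\eqref{eq:rip}, $\|\gamma-\gamma'\|\leqslant6\sqrt2/d^2<9/d^2$. So
$\gamma'_{h_j}\neq0$. We have shown that, for every backup expert $j$ and every
fault set $T\subset Z$,
\begin{equation}\label{eq:label}
j\text{ survives }(m,T)\quad\Longrightarrow\quad
j\text{ has a label and }h_j\in\Act(T)\cap F_m .
\end{equation}

\paragraph{Step 3: some machine has too few experts.}
Let $U_m$ be the set of all sensors of the labels that lie in $F_m$. There are
fewer than $L$ labels, and each lies in exactly one family. By
\eqref{eq:overlap},
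\[
|U_m\cap U_{m'}|\leqslant L^2(K-1)<s\qquad(m\neq m').
\]
Assign a labelled backup expert to the machine whose family contains its label.
Assign a sensor expert $j$ to machine $m$ if $Z_j\subset U_m$. Since $|Z_j|=s$, no
expert is assigned to two machines. Since $J<MK$, some machine $m$ is assigned at
most $K-1$ experts.

Form $T$ by picking one sensor from each set $Z_j$, outside $U_m$ whenever this is
possible. Then $T\subset Z$ and $|T|<L$, and no sensor expert survives $(m,T)$.
Moreover, $|T\cap U_m|$ is at most the number of sensor experts assigned to $m$.

Suppose that a backup expert $j$ survives $(m,T)$. By \eqref{eq:label}, it is
assigned to $m$. At most $K-2$ sensor experts are then assigned to $m$, so
$|T\cap U_m|\leqslant K-2$. But \eqref{eq:label} also says that $T$ activates
$h_j$. So $T$ contains $K-1$ sensors of $h_j$, one in each bank, and they all lie
in $U_m$. This is a contradiction. Therefore no expert survives $(m,T)$.

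\paragraph{Step 4: the loss.}
Machine $m$ draws this fault set with probability at least
$(p+1)^{-L}\geqslant d^{-L}$. Given the fault set, Lemma~\ref{lem:smallball} and
\eqref{eq:error} show that $\min_j|\bx^\top\bb_j-u|>\eta/(2L)$ with probability at
least $1/2$. By Proposition~\ref{prop:ideal}, the true gate gives mass at least
$1/2$ to experts with value $u$. Hence
\[
\cR(\bb)\geqslant\frac1M\cdot d^{-L}\cdot\frac14\cdot\chi^2
\Big(\frac\eta{2L}\Big)^2\geqslant c\,d^{-L-7}>\varepsilon_d
\]
for large $d$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

Let $Q_m^*$ be the law on machine $m$ of $(\bx,u)$, where $u$ is the mean of the
expert selected by the gate. In Steps 1 and 2, constants depend only on $K_m$, and
$\bb$ is any $K_m$-tuple in the unit ball.

\paragraph{Step 1: the local measure.}
The array $\widehat\tau_m$ is an unbiased estimator of $\tau(Q_m^*)$. Since
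$\|\bx^{\otimes i}\|\leqslant1$ and $\E H_j(y)^2\leqslant C$, we have
$\E\|\widehat\tau_m-\tau(Q_m^*)\|^2\leqslant C/N_m$. By Markov's inequality and a
union bound, with probability at least $1-\delta$,
\[
\|\widehat\tau_m-\tau(Q_m^*)\|\leqslant\sqrt{CM/(\delta N_m)}
\qquad\text{for all } m .
\]
We work on this event.

The arrays $\tau(Q)$ of probability measures on $\mathcal Y$ form the convex hull
of a compact set. So a closest array to $\widehat\tau_m$ exists, and by
Carath\'eodory's theorem it comes from a finitely supported $Q_m$. By the triangle
inequality,
$\|\tau(Q_m)-\tau(Q_m^*)\|\leqslant2\|\widehat\tau_m-\tau(Q_m^*)\|$.

The polynomial $p_\bb^2$ is a sum of $4^{K_m}$ terms
$\langle B,\bx^{\otimes i}\rangle u^j$, with $i+j=2K_m$ and $\|B\|\leqslant1$. For
$C_0$ large enough, it follows that, for all $\bb$ simultaneously,
\begin{equation}\label{eq:dev}
|Q_m(p_\bb^2)-Q_m^*(p_\bb^2)|
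\leqslant4^{K_m}\|\tau(Q_m)-\tau(Q_m^*)\|\leqslant t_m/2 .
\end{equation}

\paragraph{Step 2: the message.}
For each atom of $Q_m$, take the vector of its $D_m$ monomials of degree at most
$K_m$, multiplied by the square root of its mass. Lemma~\ref{lem:bss} applied to
these vectors gives \eqref{eq:sparse}. Taking $f=1$ shows that $\widetilde Q_m$
has mass at most $9$.

Rounding keeps each atom in $\mathcal Y$ and moves it by at most $2/N_m$. It
changes the weights by at most $4/N_m$ in total. On $\mathcal Y$, the function
$p_\bb^2$ is bounded and Lipschitz, with constants depending only on $K_m$. Hence
$|\overline Q_m(p_\bb^2)-\widetilde Q_m(p_\bb^2)|\leqslant C/N_m\leqslant t_m/2$.
Together with \eqref{eq:sparse} and \eqref{eq:dev}, this gives
\begin{equation}\label{eq:sandwich}
Q_m^*(p_\bb^2)-t_m\leqslant\overline Q_m(p_\bb^2)
\leqslant9\,Q_m^*(p_\bb^2)+5t_m .
\end{equation}
The message has at most $4D_m(d+2)\leqslant Cd^{K_m+1}$ numbers, each coded on
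$C\log(dN_m)$ bits.

\paragraph{Step 3: the server.}
If a tuple $\bb$ lists the true experts used by machine $m$, then
$Q_m^*(p_\bb^2)=0$. By \eqref{eq:sandwich}, the set of the $K$ true experts meets
all the constraints of the server. The output therefore has at most $K$ experts.

By \eqref{eq:sandwich} again, the tuple $\bb^{(m)}$ selected from the output
satisfies $Q_m^*(p_{\bb^{(m)}}^2)\leqslant6t_m$. A minimum is at most a geometric
mean, so Jensen's inequality gives
\[
Q_m^*\Big(\min_j\big(u-\bx^\top\bb^{(m)}_j\big)^2\Big)
\leqslant Q_m^*\big(|p_{\bb^{(m)}}|^{2/K_m}\big)\leqslant(6t_m)^{1/K_m}.
\]
Summing with the weights $\lambda_m$ proves \eqref{eq:rate}.

\paragraph{Step 4: no reduction.}
For the last assertion, let machine $m$ itself find a tuple minimizing
$\overline Q_m(p_\bb^2)$. As in Step 3, this tuple satisfies
$Q_m^*(p_\bb^2)\leqslant6t_m$. The machine rounds it toward zero to multiples of
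$1/(dN_m)$, which adds at most $C/N_m$ to this bound, and sends it. The server
returns all the experts received, and \eqref{eq:rate} follows as before. \qed

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:main}

\paragraph{Step 1: the upper bounds.}
Apply Theorem~\ref{thm:upper} with $K_m=K$ and $\delta=1/4$. For (b), the server
replaces any output of more than $K$ experts by a single expert. The loss is at
most $Cd^{-\kappa/(2K)}$, which is below $\varepsilon_d$ for large $d$. Since
$\log(dN_m)=O(\log d)$, this proves (a) and the upper bound in (b).

\paragraph{Step 2: running a protocol on ideal data.}
Consider a protocol of cost $B$ that returns at most $L-1$ experts and succeeds on
the instances \eqref{eq:truth}. On data from any other law, we stop it after $B$
bits if necessary. From its output, form the list
\[
\mathcal L=\big\{\pm D^{-1/2}\sign(\bw_j):j\in[J]\big\},
\qquad|\mathcal L|\leqslant2L .
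\]
Suppose that the backup vectors are admissible and the families are planted at
$h^*$. By Propositions~\ref{prop:ideal} and~\ref{prop:rigid}, when the protocol is
run on ideal samples,
\begin{equation}\label{eq:list}
\mathbb P(\bg_{h^*}\in\mathcal L)\geqslant\tfrac34-\tfrac1{12}=\tfrac23 .
\end{equation}
This holds for every sample size.

\paragraph{Step 3: any number of rounds.}
Fix admissible backup vectors, known to everyone. They are distinct by
\eqref{eq:rip}. Let $F_1,\ldots,F_M\subset\cH$ be an input of the problem in
Lemma~\ref{lem:disj}. Player $m$ privately draws an ideal sample for $F_m$, and
the players run the protocol. For each of the at most $2L$ keys $h$ with
$\bg_h\in\mathcal L$, players $1$ and $2$ then announce whether they hold $h$.
They declare an intersection if they hold one of these keys in common.

This answer is always correct for pairwise disjoint families. By \eqref{eq:list},
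it is correct with probability at least $2/3$ for planted families. Hence
$B+4L\geqslant c_Mn$. As $n\asymp d^K/\log d$, this proves (c).

\paragraph{Step 4: one round.}
Now let the protocol be one-shot, and put $\nu=\lfloor n/M\rfloor$. Draw
$(h^*,F_1,\ldots,F_M)$ uniformly among the planted configurations with
$|F_m|=\nu$ for all $m$. Independently, draw all the backup vectors with
independent uniform signs. If the vectors $(\bg_h)_{h\in F_m}$ satisfy
\eqref{eq:rip}, machine $m$ draws an ideal sample and sends the message $W_m$
prescribed by the protocol. Otherwise $W_m$ is empty. Write
$W=(W_1,\ldots,W_M)$, and let $\Omega$ collect $h^*$, the families and the public
randomness. Entropies are in bits.

The backup vectors are admissible with probability $1-o(1)$. By \eqref{eq:list},
$\bg_{h^*}\in\mathcal L$ with probability at least $1/2$ for large $d$. The list
is a function of $(W,\Omega)$. Conditioning on whether it contains $\bg_{h^*}$
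gives
\[
H(\bg_{h^*}\mid W,\Omega)\leqslant1+\log_2(2L)+D/2 .
\]
Since $H(\bg_{h^*}\mid\Omega)=D$,
\begin{equation}\label{eq:infolow}
I(\bg_{h^*};W\mid\Omega)\geqslant D/2-\log_2(4L).
\end{equation}

The families are disjoint outside $h^*$. The messages are therefore independent
given $(\bg_{h^*},\Omega)$, and
\begin{equation}\label{eq:subadd}
I(\bg_{h^*};W\mid\Omega)\leqslant\sum_{m=1}^MI(\bg_{h^*};W_m\mid\Omega).
\end{equation}
Given $\Omega$, the joint law of $W_m$ and $(\bg_h)_{h\in F_m}$ depends only on
$F_m$ and on the public randomness. Write $I_m$ for mutual information under this
conditional law. Given $F_m$ and the public randomness, $h^*$ is uniform on $F_m$.
Thus
\begin{equation}\label{eq:infoup}
I(\bg_{h^*};W_m\mid\Omega)
=\E\Big[\frac1\nu\sum_{h\in F_m}I_m(\bg_h;W_m)\Big]
\leqslant\frac1\nu\,\E\,I_m\big((\bg_h)_{h\in F_m};W_m\big)
\leqslant\frac{B+1}\nu .
\end{equation}
The first inequality uses the independence of the backup vectors. The second holds
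because $W_m$ takes fewer than $2^{B+1}$ values.

Combining \eqref{eq:infolow}, \eqref{eq:subadd} and \eqref{eq:infoup}, we obtain
\[
B+1\geqslant\frac\nu M\Big(\frac D2-\log_2(4L)\Big)
\geqslant c\,\frac{d^{K+1}}{\log d}.
\]
This is the lower bound in (b). \qed

\end{document}
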